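# Interrupted branch-and-bound within level methods

Claude

*Autonomous unpublished manuscript*

**Abstract** In Lagrangian decomposition of integer programs, each oracle call is a branch-and-bound search whose size can vary exponentially with the multiplier. We show that the dual bound can be obtained at a price set by the *easiest* good multiplier, although this multiplier is unknown. We assume that the branching trees do not depend on the multiplier, and that the node bounds are convex in it.

Suppose that, at some point of a compact convex set of $\mathbb R^n$, $k$ nodes per subproblem prove a certain bound. We give a level method that proves the same bound up to $\varepsilon$ with
$$O\big(k\,\min\{n,\kappa\}\,\min\{n\ln 2\kappa,\ \kappa^2\}\big)$$
node visits per subproblem. Here $\kappa\ge1$ is the Lipschitz constant times the diameter, divided by $\varepsilon$. No search has to be completed and no feasible solution has to be found: the cuts come from the nodes of interrupted searches. For $k\ge 12n$, this count is optimal up to logarithmic factors among methods that call best-first search from the root. If branching may depend on the multiplier, the overhead can be exponential for every method that accesses the problem by evaluating nodes.

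**Keywords** Nonsmooth optimization, level methods, inexact oracle, Lagrangian decomposition, branch-and-bound, oracle complexity

**Mathematics Subject Classification** 90C25 · 90C11 · 90C57 · 90C60

## 1 Introduction: context, problem, and contributions

### 1.1 Nonsmooth minimization with an expensive oracle

We study problems of the form
$$f_*:=\min_{x\in X} f(x),\qquad f=\sum_{i=1}^N f_i,\qquad f_i(x)=\max_{u\in U_i}h_i(u,x),\tag{1}$$
where the functions $h_i(u,\cdot)$ are convex and $X\subset\mathbb R^n$ is a compact convex set of diameter at most $R$. The main example is the Lagrangian relaxation of $n$ constraints linking $N$ mixed-integer blocks of a maximization problem [Lem01]. Any proved upper bound on $f(x)$ is then a bound for the original problem. Bounds for different blocks can be added only if they are computed at the same $x$.

Bundle methods access (1) through an $\eta$-oracle. This oracle solves the subproblems up to a gap $\eta$ and returns the linearization given by a feasible solution [Kiw06, dOSL14]. The complexity theory of these methods counts oracle calls. In applications, however, a call may take a few nodes at one multiplier and be out of reach at the next.

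Malick, de Oliveira and Zaourar [MdOZ17] pointed out that a search produces more information than the oracle returns. They proved that linearizations of uncontrolled accuracy, such as those of intermediate feasible solutions, can be added without harming convergence, and they observed savings in practice. Their algorithms still call the accurate oracle at every iteration. They closed by calling for a study of oracles that communicate with the outer method.

We take up the following question. *If some good multiplier has a short branch-and-bound proof, can a good multiplier and its proof be found in comparable time?*

### 1.2 The oracle is a search

We describe block $i$ by a finite rooted tree, in which each node has at most two children. The tree is typically of exponential size and is never built in full. Each node $\nu$ carries a convex function $b_\nu$ on $X$, its *bound*. We assume the following.

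- **(T1)** The tree does not depend on $x$, and $b_{\nu'}\le b_\nu$ on $X$ whenever $\nu'$ is a child of $\nu$.
- **(T2)** The function $f_i$ is the maximum of the bounds of the leaves.
- **(T3)** Evaluating $\nu$ at $x$ gives $b_\nu(x)$ and a subgradient $g_\nu(x)$ of norm at most $L_i$.

These assumptions hold for LP-based branch-and-bound with a static branching order. There, $b_\nu(x)$ is the maximum of $h_i(\cdot,x)$ over the relaxation at $\nu$, and the relaxed solution gives a subgradient at no extra cost. Infeasible nodes are omitted.

To prove that $f_i(x)\le\tau$, a search must branch on every node with $b_\nu(x)>\tau$. The best bound that can be proved with fewer than $k$ branchings is therefore
$$B_i^k(x):=\min\{\tau\ge f_i(x):\ \text{fewer than } k \text{ nodes satisfy } b_\nu(x)>\tau\}.\tag{2}$$

Best-first search attains this bound (see [FLRS78]). It repeatedly *visits* an evaluated, unvisited node of largest bound and evaluates its children. With *limit* $K$, it stops at the first leaf or at the $K$-th visit. By (T1), nodes are visited in nonincreasing order of their bounds, and the bound of the last one is $B_i^K(x)$. We measure work by the number of visits.

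Our benchmark is
$$B_*^k:=\min_{x\in X}B^k(x),\qquad B^k:=\sum_{i=1}^N B_i^k\ \ge f .\tag{3}$$
This is the best bound available to someone who has $k$ visits per block and is told the best multiplier for that budget. It decreases with $k$ from the value of the root relaxation to $f_*$.

### 1.3 Using the nodes of an interrupted search

The function $B_i^k$ is an order statistic of convex functions, so it is continuous but in general not convex. Linearizations from feasible solutions describe $f$, and need not say anything about where $B^k$ is small. Linearizations of node bounds may lie above $f$, so they are not valid cuts for (1).

Node linearizations can nevertheless be turned into valid cuts for $B^k$. Suppose that a search at $x$ is interrupted after $K\gg k$ visits. At an easy multiplier, all but $k-1$ of these nodes are pruned, so almost all their subgradients give correct information. We do not know which ones do, but a robust average of them is correct regardless. The result is a lower linearization of $B^k$ with uncontrolled error. Its value at $x$ is itself a proved upper bound on $f(x)$, so the error never needs to be controlled.

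Earlier work on expensive oracles lets the method choose the accuracy. This includes on-demand accuracy [dOS14], schedules for oracles whose price depends on the accuracy [VDG24, PJ26], and upper models built from the bounds that solvers report [vAF18]. Trees have also been reused when the objective changes [GHW15]. We do not know of an earlier guarantee that compares the total work with that of the best multiplier.

Our tools are classical. Minimizing (2) is related to optimization with few violated constraints [Mat95], where approximation factors of the order of the dimension also appear [BK02]. The robust average is Rado's centerpoint [Rad46], which is used in a similar way against faulty processes in [MHVG15]. Its randomized version rests on Soberón's idea of random Tverberg partitions [Sob18]; see also [CEM+96]. The outer iteration is that of level methods [LNN95] and of the center-of-gravity method [NY83].

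### 1.4 Contributions, structure, and notation

Section 2 builds cuts for $B^k$ from a search with a limit of about $nk$. Section 3 uses them in a level method, and gives the main result: under (T1)–(T3), the bound $B^k_*+\varepsilon$ is proved with $O(kn^2\ln 2\kappa)$ visits per block. The factor multiplying $k$ does not depend on $N$, on the depth of the trees, or on the cost of the oracle at other multipliers. A dimension-free bound $O(k\kappa^3)$ also holds.

Section 4 shows what cannot be improved. It gives an explicit integer program on which feasible solutions alone are exponentially less useful than node subgradients. It then proves the following lower bounds in the model of Section 1.2.

- The visit count is optimal up to logarithmic factors for methods that call best-first search, when $k\ge12n$.
- A polynomial number of node evaluations cannot, in general, produce a proof that is less than about $n/\ln^2 n$ times larger than the best one.
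- The fixed-tree assumption in (T1) cannot be dropped.

Throughout, $n\ge1$, $L:=\sum_i L_i$, and $\kappa:=LR/\varepsilon\ge1$. Norms are Euclidean, and volumes are taken in the affine hull of $X$.

## 2 Linearizations from an interrupted search

Fix a block $i$, a point $x$, and limits $K\ge k$. Run the search at $x$ with limit $K$. If it reaches a leaf, let $\bar g$ be the subgradient of that leaf. Otherwise, let $g_1,\dots,g_K$ be the subgradients of the visited nodes, and for $O\subset\{1,\dots,K\}$ put
$$P_O:=\operatorname{conv}\{g_l:\ l\notin O\}.$$
We then choose $\bar g$ by one of three rules.

- **(H)** Take any point in the intersection of the sets $P_O$ with $|O|\le k-1$.
- **(A)** Take the average of $g_1,\dots,g_K$.
- **(R)** Given an integer $r\ge1$, let $M$ be the least positive integer with $M\ge r^2(n+2)\ln(M+1)$. Draw $M$ indices from $\{1,\dots,K\}$ and give each draw one of $r$ colors, all uniformly and independently. Take a point common to the convex hulls of the $r$ color classes of subgradients. If there is no such point, take $g_1$.

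Rule (H) asks for a centerpoint, which is expensive in high dimension. Rule (R) is a single linear program in $M=O(nr^2\ln(2nr))$ variables, a size independent of $k$. In all cases $\|\bar g\|\le L_i$.

**Theorem 1 (Cuts for the node-limited bound)** *Consider the inequality*
$$B_i^K(x)+\bar g^\top(y-x)\ \le\ B_i^k(y).\tag{4}$$

1. *If $K\ge(n+1)(k-1)+1$, then rule (H) is well defined, and (4) holds for all $y\in X$.*
2. *With rule (A), (4) holds for all $y\in X$ up to an additive error $2L_iRk/K$.*
3. *If $K\ge 2Mk/r$, then with rule (R), for each fixed $y\in X$, (4) holds with probability at least $1-2^{1-r}$.*

*Proof* If the search reaches a leaf $\nu$, then $B_i^K(x)=b_\nu(x)$. The left-hand side of (4) is then at most $b_\nu(y)\le f_i(y)\le B_i^k(y)$, and we are done.

Otherwise, call the visited nodes $\nu_1,\dots,\nu_K$. Fix $y$, and let
$$O:=\{l:\ b_{\nu_l}(y)>B_i^k(y)\}.$$
By (2), $|O|\le k-1$. For $l\notin O$, convexity gives
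$$B_i^K(x)+g_l^\top(y-x)\le b_{\nu_l}(x)+g_l^\top(y-x)\le b_{\nu_l}(y)\le B_i^k(y).$$
Hence (4) holds at $y$ for every vector of $P_O$.

*Rule (H).* Any $n+1$ index sets of size at most $k-1$ miss a common index, because $(n+1)(k-1)<K$. So any $n+1$ of the polytopes in rule (H) intersect. By Helly's theorem they all intersect, and any common point lies in $P_O$.

*Rule (A).* The average of the $g_l$ with $l\notin O$ belongs to $P_O$. Its distance to $\bar g$ is at most $2L_i|O|/K$, and $\|y-x\|\le R$.

*Rule (R).* We bound two failure probabilities. The first failure is that every color has a draw in $O$. A union bound over $r$-tuples of distinct draws bounds its probability by
$$M^r\big(k/(Kr)\big)^r\le2^{-r}.$$

The second failure is that the hulls $C_1,\dots,C_r$ of the color classes have no common point. In that case there are closed halfspaces $H_c\supset C_c$ with empty intersection, where $\emptyset$ and $\mathbb R^n$ count as halfspaces. This is clear if a class is empty. Otherwise, separate $C_1\times\dots\times C_r$ from the diagonal subspace. This gives vectors $a_c$ with $\sum_c a_c=0$ and $\sum_c\alpha_c>0$, where $\alpha_c:=\min_{g\in C_c}a_c^\top g$. We can then take $H_c=\{g:a_c^\top g\ge\alpha_c\}$.

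Condition on the draws, leaving the colors random. Halfspaces have VC-dimension $n+1$, so by Sauer's lemma they cut out at most $(M+1)^{n+1}$ subsets of the draws. Fix $r$ such subsets with empty intersection. Each draw lies outside at least one of them. The probability that every draw lies in the subset of its own color is therefore at most $(1-1/r)^M$. The second failure thus has probability at most
$$(M+1)^{r(n+1)}e^{-M/r}\le (M+1)^{-r}\le2^{-r}.$$

If neither failure occurs, then $\bar g$ lies in the hull of a color class that avoids $O$. So $\bar g\in P_O$. □

Summing part 1 over the blocks shows that
$$B^{(n+1)k}\ \le\ \operatorname{conv}B^k\ \le\ B^k\quad\text{on }X,$$
where $\operatorname{conv}B^k$ is the convex envelope. In this sense the node-limited bound is convex up to a factor $n+1$ in the number of nodes. The cuts of rule (H) are uncontrolled linearizations of $\operatorname{conv}B^k$, in the terminology of [MdOZ17].

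## 3 Level method using interrupted searches

### 3.1 A level method with node limits

Call a point *central* for a convex set if every closed halfspace containing the point holds at least one third of the volume of the set. The center of gravity is central by Grünbaum's theorem, which gives the fraction $1/e$ [Grü60]. Central points can also be found by random walks [BV04].

Algorithm 1 has two versions, which differ in the last line. Like the methods of [MdOZ17], it accepts any additional lower linearizations of $f$, for instance from heuristics. These are valid for $B^k$ because $f\le B^k$.

**Algorithm 1** Level method using interrupted searches

1. Choose $\varepsilon>0$, a target $k$, a rule from Section 2, and a limit $K$.
2. Choose $x_1\in X$, central for $X$ in the central version. Set $\check f_0\leftarrow-\infty$.
3. **for** $t=1,2,\dots$ **do**
4. &emsp;Run the search on each block $i$ at $x_t$ with limit $K$, and compute its vector $\bar g_i$.
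5. &emsp;Set $v_t\leftarrow B^K(x_t)$ and $g_t\leftarrow\sum_i\bar g_i$.
6. &emsp;Set $f_t^{\rm up}\leftarrow\min_{s\le t}v_s$, and let $\hat x$ be an iterate attaining this minimum.
7. &emsp;Let $\check f_t$ be the maximum of $\check f_{t-1}$, of $v_t+g_t^\top(\cdot-x_t)$, and of any further lower linearizations of $f$ with slopes of norm at most $L$.
8. &emsp;**if** $\min_X\check f_t\ge f_t^{\rm up}-\varepsilon$ **then return** $\hat x$ and $f_t^{\rm up}$.
9. &emsp;Set $\mathbb X_t\leftarrow\{x\in X:\ \check f_t(x)\le f^{\rm up}_t-\varepsilon/2\}$.
10. &emsp;Let $x_{t+1}$ be the projection of $x_t$ onto $\mathbb X_t$ (*projection version*), or a central point of $\mathbb X_t$ (*central version*).

With rule (A) or (R) and a polytope $X$, the projection version solves only linear and convex quadratic programs.

### 3.2 Complexity result

Put $T:=1+4\kappa^2$ for the projection version, and $T:=1+3n\ln(2\kappa)$ for the central version.

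**Theorem 2 (Competing with the best multiplier)** *Assume (T1)–(T3). Algorithm 1 stops after at most $T$ iterations, and hence after at most $KT$ visits per block. It returns a proved bound $f^{\rm up}=B^K(\hat x)\ge f(\hat x)$ with the following guarantees.*

1. *With rule (H) and $K=(n+1)k$, we have $f^{\rm up}\le B_*^k+\varepsilon$.*
2. *With rule (A) and $K=\lceil2\kappa k\rceil$, we have $f^{\rm up}\le B_*^k+2\varepsilon$.*
3. *Let $\delta\in(0,1)$ and $r=\lceil\log_2(2NT/\delta)\rceil$. With rule (R) and $K=\lceil 2Mk/r\rceil=O(k\,nr\ln(2nr))$, we have $f^{\rm up}\le B_*^k+\varepsilon$ with probability at least $1-\delta$.*

The target $k$ need not be known in advance.

**Corollary 1 (The Lagrangian bound at the price of the easiest multiplier)** *Assume (T1)–(T3), and let $k_\varepsilon$ be the least $k$ such that $B_*^k\le f_*+\varepsilon$. Run Algorithm 1 for $k=1,2,4,\dots$, with the cheaper of rules (H) and (A) and the version with the smaller $T$. Then a bound of at most $f_*+3\varepsilon$ is proved within*
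$$O\big(k_\varepsilon\,\min\{n,\kappa\}\,\min\{n\ln2\kappa,\ \kappa^2\}\big)\tag{5}$$
*visits per block.*

*Proof* The value $B_*^k$ is nonincreasing in $k$, so the first run with $k\ge k_\varepsilon$ gives the bound. The visit counts of Theorem 2 for the runs up to that one are dominated by a geometric series. □

Consider any proof of the bound $f_*+\varepsilon$ that consists of one multiplier and a part of each tree. By (2), it has at least $k_\varepsilon$ nodes in some block. So if such a proof of polynomial size exists, the method finds a proof of $f_*+3\varepsilon$ with a number of visits polynomial in that size, in $n$ and in $\ln2\kappa$. This holds even if the oracle takes exponential time at most multipliers.

The corollary concerns the upper bound only. Recognizing that this bound is close to $f_*$ requires lower estimates of $f$, such as those given by feasible solutions.

### 3.3 Complexity proof

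Termination does not depend on the validity of the cuts.

**Lemma 1 (Number of iterations)** *The test of line 8 fails at most $T-1$ times.*

*Proof* Suppose that the test fails at iterations $1,\dots,t$. The models $\check f_s$ are nondecreasing in $s$ and the values $f_s^{\rm up}$ are nonincreasing. The sets $\mathbb X_s$ are therefore nested. Since $v_s\ge f_s^{\rm up}$, we have
$$g_s^\top(x-x_s)\le-\varepsilon/2\qquad\text{for all }x\in\mathbb X_s.\tag{6}$$
The failure at iteration $t$ provides a point $y\in X$ with $\check f_t(y)<f_t^{\rm up}-\varepsilon$. This point lies in $\mathbb X_s$ for every $s\le t$.

In the projection version, (6) and $\|g_s\|\le L$ give $\|x_{s+1}-x_s\|\ge\varepsilon/(2L)$. The projection inequality then yields
$$\|x_{s+1}-y\|^2\le\|x_s-y\|^2-\varepsilon^2/(4L^2).$$
Summing over $s\le t$ gives $t\le4\kappa^2$.

In the central version, $x_s$ is central for $\mathbb X_{s-1}$, where $\mathbb X_0=X$. By (6), $\operatorname{vol}\mathbb X_s\le\frac23\operatorname{vol}\mathbb X_{s-1}$. On the other hand, $\check f_t$ is $L$-Lipschitz, so $\mathbb X_t$ contains $y+\frac1{2\kappa}(X-y)$. Hence $(2/3)^t\ge(2\kappa)^{-n}$, which gives $t\le3n\ln(2\kappa)$. □

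*Proof of Theorem 2* Lemma 1 bounds the number of iterations. Fix a minimizer $x^\circ$ of $B^k$ on $X$. When the algorithm stops at iteration $t$, line 8 gives
$$f^{\rm up}\le\check f_t(x^\circ)+\varepsilon.$$
It is therefore enough to bound each piece of the model at the single point $x^\circ$.

The optional linearizations are at most $f(x^\circ)\le B_*^k$ there. For the other pieces, sum (4) over the blocks with $y=x^\circ$.

- Rule (H) gives $v_s+g_s^\top(x^\circ-x_s)\le B_*^k$.
- Rule (A) gives the same inequality up to $2LRk/K\le\varepsilon$.
- For rule (R), the point $x^\circ$ is fixed in advance. Conditionally on the past, each of the at most $NT$ applications of the rule fails with probability at most $2^{1-r}$. With probability at least $1-\delta$, none fails. □

**Remark 1 (Trees built on the fly)** With rules (H) and (A), the branching decision at a node may be taken by any strategy when the node is first visited, provided that it is stored and reused. Theorem 2 then holds for every completion of the stored tree that satisfies (T1)–(T3).

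## 4 Examples and lower bounds

### 4.1 An integer program where feasible solutions do not help

The following variant of Jeroslow's example [Jer74] has one block. Let $m$ be odd, $X=[-1,1]^n$, $s\in\{\pm1\}^n$, and $\lambda(x):=1-s^\top x/n\in[0,2]$. The subproblem maximizes
$$3w_0+\lambda(x)\big(\tfrac12-w_+-w_-\big)$$
over $u_0,\dots,u_m\in\{0,1\}$ and $w_0,w_+,w_-\ge0$, subject to
$$\sum_{j=1}^m u_j+w_+-w_-=\tfrac m2,\qquad w_0\le w_++w_-\le\tfrac12,\qquad w_0\le u_0,\quad w_0\le1-u_0 .$$

Every feasible solution has $w_0=0$ and $w_++w_-=\frac12$. So $f\equiv0$, and every feasible solution gives the zero linearization. The root LP bound is the constant $3/2$.

Any node that fixes fewer than $m/2$ of $u_1,\dots,u_m$ has a bound of at least $\lambda(x)/2$. Closing the gap to $\eta=1/4$ therefore takes at least $2^{m/2}$ nodes, for any branching rule, unless $s^\top x\ge n/2$. For fixed $x$ and uniformly random $s$, Hoeffding's inequality bounds the probability of this event by $e^{-n/8}$.

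Consider a method that sees only linearizations of feasible solutions, the root bound, and whether the gap $\eta$ has been closed. Until its first success, it learns nothing that changes its sequence of points. To close the gap with probability $1/2$, it needs either $e^{n/8}/2$ calls or one search with $2^{m/2}$ nodes.

In contrast, if we branch on $u_0$ first, then $B^2(s)=0$. Algorithm 1 with rule (H) and $k=2$ then proves the bound $1/4$ with polynomially many visits.

### 4.2 Optimality of the number of visits

Our lower bounds hide the easy multiplier behind a function that agrees with a symmetric one except on a small secret region. This is a standard device in oracle complexity; compare the wall function of [BJL+19].

Let $q\ge1$, let $m$ be even, and put $\gamma:=1/(qm)$. Let $Z$ be the set of nonnegative $q\times m$ matrices whose rows sum to one. Its diameter is $\sqrt{2q}$. Draw a secret $j\in\{1,\dots,m\}^q$ uniformly, and let $z^\circ\in Z$ be the matrix with $z^\circ_{a,j_a}=1$ for each row $a$.

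A *selection* $F=(F_1,\dots,F_q)$ consists of $m/2$ columns for each row. It *covers* the secret if $j_a\in F_a$ for every $a$. Define
$$p_F(z):=1-\sum_{a}\sum_{l\notin F_a}z_{al},\qquad \beta_0:=\max_F p_F,\qquad \beta:=\max_{F\text{ not covering the secret}}p_F .$$
These functions are convex. They satisfy $\beta\le\beta_0\le1$ on $Z$ and $\beta(z^\circ)\le0$, and their pieces have slopes of norm $\sqrt{qm/2}$.

Let $F(z)$ select the $m/2$ largest entries in each row, with ties broken by index. This selection maximizes $p_F(z)$. Call $z$ *lucky* if $F(z)$ covers the secret. An evaluation of $\beta_0$ returns the piece $p_{F(z)}$. An evaluation of $\beta$ returns the same piece unless $z$ is lucky, in which case it returns any maximizing piece.

**Lemma 2 (Hiding the easy point)**

1. *Suppose that a method learns about the secret only through evaluations of $\beta$. With probability at least $1-Q2^{-q}$, none of its first $Q$ points is lucky, and its run on these points is the same as with $\beta_0$.*
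2. *If $\beta_0(z)<1/2$, then some row $a$ satisfies $\sum_{l\notin F_a(z)}z_{al}>1/(2q)$, and all $m/2$ selected entries of this row exceed $\gamma$.*

*Proof* Fix the random choices of the method, and run it with $\beta_0$. Its points do not depend on the secret, so each is lucky with probability $2^{-q}$. The two runs agree up to the first lucky point. This proves part 1.

In part 2, the unselected entries of $z$ sum to more than $1/2$, which gives the row $a$. One of its $m/2$ unselected entries exceeds $\gamma$, and the selected entries are at least as large. □

A *best-first method* calls the search from the root, at points and with limits of its choice. It sees the values and subgradients of all evaluated nodes, it may randomize, and it pays for every visit. Algorithm 1 is such a method.

**Theorem 3 (Lower bound for best-first methods)** *There are absolute constants $c,\mu_0>0$ with the following property. Let $\mu:=\min\{n,\kappa\}\ge\mu_0$ and $k\ge12n$. Consider a best-first method that makes at most*
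$$\frac{c}{\ln^3\mu}\;k\,\min\{n,\kappa\}\,\min\{n,\kappa^2\}$$
*visits. Then there is a one-block instance satisfying (T1)–(T3), with $LR/\varepsilon=\kappa$ and $B_*^k=f_*$, on which the method returns a point with $f(x)\le f_*+\varepsilon$ with probability less than $1/2$.*

*Proof* **Parameters.** Set
$$q=\lceil3\log_2\mu\rceil,\qquad d=\big\lfloor\min\{n/2,\ \kappa^2/32\}\big\rfloor,\qquad w=\lfloor k/(3q)\rfloor .$$
Let $m$ be the largest even integer not exceeding $\min\{n/(2q),\ \kappa/(16q^{3/2})\}$. For $\mu_0$ large enough, we have $m\ge2$, $d\ge6$ and $w\ge k/(6q)$. Also $dm\le\mu^3\le2^q$.

Take $L=1$, $R=2\sqrt q$, $\varepsilon=R/\kappa$ and $\alpha=2\varepsilon$. The choice of $m$ gives $2\alpha\le\gamma/2$. Let $X=Z\times[-\alpha,\alpha]^d$, with any remaining coordinates fixed at zero. Its squared diameter is $2q+4\alpha^2d\le R^2$. We write $x=(z,y)$.

**The instance.** Draw $s\in\{\pm1\}^d$ uniformly and independently of the secret $j$. Put
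$$h(y):=\max_l(\alpha-s_ly_l)\in[0,2\alpha].$$
This is the classical hard function on a cube [NY83].

The tree begins with a path of $\lfloor k/3\rfloor$ nodes, followed by a binary tree with $qm+1$ nodes. All these nodes have bound $1$. Below the binary tree we attach $qm+2$ branches:

- for each pair $(a,l)$, a path of $w$ nodes with bound $z_{al}$, followed by a leaf with bound $0$;
- a leaf with bound $2\gamma\beta(z)$;
- a *gate* with constant bound $\gamma/2$, whose only child is a leaf with bound $h(y)$.

Conditions (T1)–(T3) hold, and $f=\max\{0,2\gamma\beta,h\}$. At $(z^\circ,\alpha s)$ we have $f=0$, and the number of nodes with positive bound is at most
$$k/3+(qm+1)+qw+1<k.$$
Thus $B_*^k=f_*=0$. Any point with $f(x)\le\varepsilon$ satisfies $s_ly_l>0$ for every $l$.

**Few calls evaluate $h$.** Allow the method $W:=dwm/32$ visits. With our parameters, $W$ is at least the quantity in the statement for a suitable $c$.

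Only calls with at least $\lfloor k/3\rfloor\ge w$ visits can evaluate $\beta$. There are at most $dm/32\le2^q/32$ such calls. By Lemma 2, except with probability $1/32$, the run is the same as on the instance with $\beta_0$ in place of $\beta$. We analyze that run.

To evaluate $h$, a call must visit the gate. All nodes with bound above $\gamma/2$ are visited before the gate. None of them can be a leaf, since the search would have stopped. In particular $\beta_0(z)<1/2$. Lemma 2 then gives $m/2$ paths with bounds above $\gamma$, so the call makes at least $wm/2$ visits. Hence $h$ is evaluated at most $d/16$ times.

**These calls do not determine $s$.** We answer an evaluation of $h$ at $y$ as follows. Scan the coordinates by decreasing $|y_l|$, with ties broken by index, and reveal their signs $s_l$ until the first $l$ with $s_ly_l\le0$. Return that piece, or the last piece if the scan does not stop. The returned piece attains the maximum in $h(y)$.

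Given the past, a sign that has not yet been revealed stops the scan with probability at least $1/2$. So each evaluation reveals at most two new signs in expectation, and all evaluations together reveal at most $d/8$ in expectation. By Markov's inequality, at least $d/2$ signs remain unrevealed with probability at least $3/4$. These signs are uniform and independent, so the output matches them all with probability at most $2^{-d/2}\le1/8$.

The probability of success is therefore at most $\frac1{32}+\frac14+\frac18<\frac12$. This is an average over $(j,s)$, so the same bound holds for some fixed instance. □

Theorem 3 matches (5) up to a factor $O(\ln^3\mu\cdot\ln2\kappa)$. Up to logarithmic factors, the overhead is the classical oracle complexity multiplied by $\min\{n,\kappa\}$.

### 4.3 Methods with direct access to nodes

We now let a randomized method evaluate any node at any point, in any order. The first result shows that the enlargement from $k$ to about $nk$ nodes is not caused by best-first search.

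**Theorem 4 (Size of the proof that can be found)** *Let $1\le q\le n/2$ and $k\ge12n$. Consider a method that makes fewer than $2^{q-1}$ node evaluations. There is a one-block instance satisfying (T1)–(T3), with $L=1$, $R=\sqrt{2q}$ and $B_*^k=f_*=0$, on which, with probability at least $1/2$, its output $x$ satisfies*
$$B^K(x)\ge1/n\qquad\text{for all }K\le nk/(24q^2).$$

*Proof* Let $m$ be the largest even integer not exceeding $n/q$, so that $m\ge n/(2q)$ and $\gamma\ge1/n$. Use the tree of Theorem 3 on $X=Z$, without the gate. As before, $w=\lfloor k/(3q)\rfloor\ge k/(6q)$ and $B^k(z^\circ)=0$.

Count the output as one more point. By Lemma 2, the output $z$ is not lucky with probability at least $1/2$. In that case, either $\beta(z)\ge1/2$, and so $f(z)\ge\gamma$, or at least $wm/2\ge nk/(24q^2)$ nodes have bounds above $\gamma$. In both cases $B^K(z)\ge\gamma$. Averaging over the secret gives a fixed instance. □

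Finally, we drop the fixed tree. A node is now any partial assignment $\rho$ of the binary variables. Its bound $b_\rho$ is convex and does not increase when $\rho$ is extended. A proof consists of a point and any tree of variable branchings.

**Theorem 5 (Branching that depends on the multiplier)** *Let $m\ge4$ be a power of two, and let $n=m^2$. Consider a method that makes at most $2^{m/2}$ node evaluations. There is a one-block instance with $m+\log_2m$ binary variables and $L,R\le m$ such that:*

1. *at some point, a tree with $2m$ leaves proves the bound $f_*=0$;*
2. *with probability at least $1/2$, every tree that proves the bound $1/(2m)$ at the output of the method has more than $2^{m/2}$ leaves.*

*Proof* Take $q=m$ and $X=Z$. The variables are $u_1,\dots,u_m$ together with $\log_2m$ address bits, which encode a row $a$. For a partial assignment $\rho$, let $A(\rho)$ be the set of rows compatible with it, and let $J(\rho)$ be the set of indices $l$ for which $u_l$ is fixed. Define
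$$b_\rho(z):=\max\Big\{\beta(z),\ \max_{a\in A(\rho)}\Big(1-\sum_{l\in J(\rho)}z_{al}\Big)\Big\}.$$
These bounds are convex and monotone in $\rho$, and $f=\max\{\beta,0\}$.

At $z^\circ$, branch on the address bits, and then on $u_{j_a}$ below address $a$. All $2m$ leaves have bound $0$. This proves part 1.

Since $(2^{m/2}+1)2^{-m}\le1/2$, Lemma 2 shows that the output $z$ is not lucky with probability at least $1/2$. If $\beta(z)\ge1/2$, then no tree proves the required bound. Otherwise, Lemma 2 gives a row $a$ whose $m/2$ largest entries sum to less than $1-1/(2m)$.

Every leaf that is compatible with $a$ and has bound at most $1/(2m)$ must then fix more than $m/2$ of the variables $u_l$. The leaves compatible with $a$ partition the $2^m$ assignments with address $a$. So there are more than $2^{m/2}$ of them. Averaging over the secret gives a fixed instance. □

## 5 Conclusions

When branching does not depend on the multiplier, the nodes of an interrupted search give cuts for the bound that a solver can prove within a budget. A level method using these cuts competes with the best multiplier for that budget. Its overhead is $O(n^2\ln2\kappa)$, however expensive the oracle is elsewhere. For best-first methods and $k\ge12n$, we determined the overhead up to logarithmic factors in terms of both the dimension and the accuracy.

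Some questions remain open. Theorem 3 charges a method for restarting from the root, and we do not know whether direct access to stored nodes can save a factor $n$ in the total work. Our lower bounds concern methods that only evaluate nodes, and do not exclude gains from explicit problem data. We have not tested the method numerically. The limit $K=(n+1)k$ guards against the worst case, and experiments are needed to see how small it can be on actual decomposition problems.
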